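\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\logdet}{logdet}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{corr}[prop]{Corollary}
\newtheorem{defin}[prop]{Definition}

\title{Consistency of the unrestricted maximum likelihood estimator of stationary determinantal point processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

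\begin{document}
\maketitle

\begin{abstract}
A stationary determinantal point process (DPP) is specified by its spectral density, an arbitrary integrable function with values in $[0,1]$. On a window $W$, the number of free parameters therefore grows at least as fast as the number of observed points. We prove that the likelihood nevertheless does not overfit. On $\Z^d$, the maximum likelihood estimator over \emph{all} spectral densities, computed from one realization with no smoothing, sieve or penalty, is consistent in the transport distance per unit volume. The convergence is uniform in the true process and its error probability is exponentially small. The same holds on $\R^d$ for any class with uniformly small high-frequency tails. In contrast, we show that the asymptotic approximation of the likelihood due to Poinas and Lavancier is inconsistent on such classes. Finally, for spectral densities on $\Z^d$ that are only assumed to be bounded away from $0$ and $1$, we prove that the minimax rate is $|W|^{-1/4+o(1)}$ in every dimension.
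\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) are standard models for regular point patterns, on $\R^d$ in spatial statistics \cite{LMR} and on $\Z^d$ in image analysis \cite{LDG}. In both fields the data usually consist of a single pattern in a window $W$, and the relevant asymptotic regime is the one where $W$ grows. This paper studies maximum likelihood estimation in this regime, for stationary DPPs.

The likelihood of a DPP goes back to Macchi \cite{Macchi}. Lavancier, M{\o}ller and Rubak \cite{LMR} made it usable through a periodic approximation. Poinas and Lavancier \cite{PL} proposed an asymptotic approximation, justified it for compact parametric families with summable kernels on $\Z^d$, and left open the consistency of the maximum likelihood estimator (MLE), exact or approximate. They also pointed out that the likelihood still makes sense when the parameter is the kernel itself, as in \cite{LDG}.

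One would expect this unrestricted MLE to fail. On a cube of $\Z^d$, it fits a number of real parameters of order $|W|$ to $|W|$ binary observations. For a stationary Gaussian field on a discrete torus, the corresponding estimator is the raw periodogram. Its log-likelihood exceeds that of the true model by a positive constant per site, and the fitted field does not approach the true one in transport distance per site. Spectral estimates are smoothed to avoid this overfitting.

Our main result is that DPPs need no such smoothing. With probability exponentially close to one, no spectral density improves on the true log-likelihood by a constant per unit volume. Moreover, any spectral density that fits about as well as the true one defines a DPP that can be coupled with the true DPP so that they differ by $o(|W|)$ points. On $\Z^d$ we assume nothing about the spectral densities, and on $\R^d$ we only prevent their mass from escaping to infinity. Consistency in the usual parametric families is a special case. We complete this result in two ways. The approximation of \cite{PL} does overfit, and underestimates the intensity by at least an explicit factor. We also find the exponent of the minimax rate on $\Z^d$ in the absence of any regularity.

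The proof rests on a law of large numbers for traces of products of a random diagonal matrix and a Toeplitz matrix, which holds simultaneously for all bounded symbols. Such traces are well understood for a random symbol independent of the diagonal matrix \cite{TCSV,AF}, but the MLE chooses the symbol after seeing the data. A union bound fails, because there are $e^{C|W|}$ essentially different symbols and the deviation probabilities are only $e^{-c|W|}$. We show instead that the \emph{gradients} of these traces form a set of small Gaussian width. This measure of complexity comes from nonlinear large deviations \cite{Eldan}. We also use Maurey's empirical method \cite{Maurey}, the Maurey--Pisier inequality \cite{Pisier} and Lipschitz transport along the heat flow \cite{KM,MS}. The new step is an induction showing that all these matrix products keep most plane waves delocalized.

Earlier guarantees for DPPs on a growing window mainly concern moment methods for parametric models \cite{BL,LPW}. The MLE on a fixed finite space is studied in \cite{BMRU,HS} from independent replications. Nonparametric estimation on a fixed space is treated by Fanuel and Bardenet \cite{FB}, with a penalized likelihood, and by Baraud \cite{Baraud13,Baraud26}, with robust tests and Bayes-like procedures. The rates in \cite{Baraud26} for translation-invariant kernels are in the number of replications and depend on the smoothness of the kernel. Finally, stationary DPPs on $\Z$ are Bernoulli \cite{LS}, so the block scheme of Ornstein and Weiss \cite{OW} estimates each of them consistently in transport distance. That result gives no uniformity or rate, and does not concern the likelihood.

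Section~\ref{sec:def} fixes the notation. The main results are stated in Section~\ref{sec:main} and applied to the estimation of kernels and parameters in Section~\ref{sec:appli}. Section~\ref{sec:concl} discusses their limits. The proofs are in Section~\ref{sec:proofs}, apart from three general lemmas that form the appendix.

\section{Definitions and notation}\label{sec:def}

Let $\X$ be $\R^d$ with the Lebesgue measure $\nu$, or $\Z^d$ with the counting measure $\nu$. We write $|W|=\nu(W)$, and $\#x$ for the number of points of a configuration $x$. The frequency space $\X^*$ is $\R^d$ in the first case and the torus $[-1/2,1/2)^d$ in the second. For a real integrable function $a$ on $\X^*$, we set
$$K^a(x,y)=K^a_0(x-y)=\int_{\X^*}a(\xi)e^{2i\pi\langle x-y,\xi\rangle}\der\xi .$$
For a kernel $K$ and a finite set $x$, $K[x]$ is the matrix $(K(y,z))_{y,z\in x}$. We denote by $\|\cdot\|$ the Hilbert and operator norms, by $\|\cdot\|_1$ the trace norm, and by $|M|_r=(\sum_{x,y}|M(x,y)|^r)^{1/r}$ the entrywise norms of a matrix. A contraction is a matrix with $\|M\|\leq1$, and $E_x$ is the projection on the coordinate $x$. The Kullback--Leibler divergence is denoted by $\KL$.

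\begin{defin}
A spectral density is an integrable function $\phi:\X^*\to[0,1]$. The associated stationary DPP, with law $\P_\phi$, is the simple point process whose joint intensities are $x\mapsto\det K^\phi[x]$.
\end{defin}

Let $W\subset\X$ be compact with $|W|>0$, and let $P_\phi$ be the law of $X\cap W$. On $\Z^d$, its probability mass function is
\begin{equation}\label{eq:discrete}
p_\phi(x)=2^{-|W|}\det\big(I+s(2K^\phi[W]-I)\big),
\end{equation}
where $s$ is the diagonal matrix equal to $1$ on $x$ and to $-1$ on $W\setminus x$. This formula holds for any DPP on a finite set. On $\R^d$, let $\mathcal K_W$ be the operator with kernel $K^\phi$ on $L^2(W)$. It is compact, and the Fourier transform of a nonzero element of $L^2(W)$ is almost everywhere nonzero, so $\|\mathcal K_W\|<1$. The density of $P_\phi$ with respect to $\sum_m\nu^m/m!$ is then \cite{Macchi}
\begin{equation}\label{eq:continuous}
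p_\phi(x)=\det(I-\mathcal K_W)\det L^\phi_{[W]}[x],
\end{equation}
where $L^\phi_{[W]}$ is the continuous kernel of $\sum_{k\geq1}\mathcal K_W^k$. In both cases, the normalized log-likelihood is
$$l(\phi|X)=|W|^{-1}\log p_\phi(X\cap W).$$

Our loss function is the finite-volume version of Ornstein's $\bar d$ distance.

\begin{defin}
For two spectral densities, $d_W(\phi,\psi)=|W|^{-1}\inf\E[\#(X\triangle Y)]$, where the infimum is over all couplings of $X\sim P_\phi$ and $Y\sim P_\psi$.
\end{defin}

Points have to coincide exactly to be matched, even on $\R^d$. We call a function $f$ of configurations $\Lambda$-Lipschitz if $|f(x)-f(y)|\leq\Lambda\,\#(x\triangle y)$. By Kantorovich--Rubinstein duality \cite[Theorem 1.14]{Villani}, $|W|d_W(\phi,\psi)$ is the supremum of $\E_\psi f-\E_\phi f$ over the measurable $1$-Lipschitz functions. Thus $d_W$ controls all Lipschitz statistics, including those whose range is as large as the window.

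We use three known properties of a DPP $X$ with a Hermitian kernel $K$ and a finite mean number of points $\mu$.
\begin{itemize}
\item[(P1)] The number of points in a set is distributed as a sum of independent Bernoulli variables, whose means are the eigenvalues of $K$ on this set \cite{HKPV}.
\item[(P2)] If $f$ is $1$-Lipschitz, then $\P(|f(X)-\E f(X)|\geq u)\leq5\exp\big(-u^2/(16(u+2\mu))\big)$ for all $u>0$ \cite[Theorems 3.2 and 3.5]{PP}.
\item[(P3)] If $K\leq K'\leq I$ as operators and $K'$ is of trace class, the two DPPs can be coupled so that $X\subset X'$ \cite{Goldman,Lyons}.
\end{itemize}

\section{Unrestricted likelihood estimation}\label{sec:main}

\subsection{Consistency}

We maximize the likelihood over a class $\F$ of spectral densities, along a sequence of windows $W=W_n$.

\medskip
\noindent\textbf{Condition $(\mathcal W)$}: For every $r>0$, the points of $W_n$ within distance $r$ of $\X\setminus W_n$ form a set of volume $o(|W_n|)$. Moreover, $W_n$ lies in a product of intervals of volume $O(|W_n|)$.

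\medskip
\noindent\textbf{Condition $(\mathcal T)$}: $\displaystyle\lim_{R\to\infty}\ \sup_{\phi\in\F}\int_{\|\xi\|>R}\phi(\xi)\der\xi=0$.

\medskip
Condition $(\mathcal W)$ forces $W_n$ to contain arbitrarily large cubes. It holds for rectangles whose sides tend to infinity, and for the dilations of any compact set of positive volume with negligible boundary. Condition $(\mathcal T)$ is void on $\Z^d$, where $\F$ may be the set of all spectral densities. On $\R^d$ it holds, for instance, for the class of all spectral densities lying below a given integrable function. It implies that $\bar\rho=\sup_{\phi\in\F}\int\phi$ is finite.

\begin{theo}\label{th:main}
Assume $(\mathcal W)$ and $(\mathcal T)$. For every $t>0$ there exist $c>0$ and $n_0$ such that, for all $n\geq n_0$ and all $\phi\in\F$, the following inequalities hold with $\P_\phi$-probability at least $1-e^{-c|W_n|}$:
\begin{align}
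\sup_{\psi\in\F}\ l(\psi|X)&\leq l(\phi|X)+t,\label{eq:nooverfit}\\
\sup_{\psi\in\F,\ d_{W_n}(\phi,\psi)>t}\ l(\psi|X)&\leq l(\phi|X)-c.\label{eq:separation}
\end{align}
\end{theo}

We call an estimator $\hat\phi_n\in\F$ an MLE if $l(\hat\phi_n|X)\geq\sup_\F l(\cdot|X)-\epsilon_n$ for a deterministic sequence $\epsilon_n\to0$. The next statement follows at once from \eqref{eq:separation} and the Borel--Cantelli lemma.

\begin{corr}\label{cor:mle}
Assume $(\mathcal W)$ and $(\mathcal T)$, and let $\hat\phi_n$ be an MLE. For every $t>0$ there is $c>0$ such that, for $n$ large enough,
$$\sup_{\phi\in\F}\P_\phi\big(d_{W_n}(\phi,\hat\phi_n)>t\big)\leq e^{-c|W_n|}.$$
In particular, $d_{W_n}(\phi,\hat\phi_n)\to0$ almost surely if
\begin{equation}\label{eq:summable}
\sum_ne^{-c|W_n|}<\infty\quad\text{for all }c>0.
\end{equation}
\end{corr}

The result concerns the fitted process, and $\hat\phi_n$ itself need not converge in $L^1$. Indeed, on $\Z^d$ the likelihood involves finitely many Fourier coefficients, so by Lyapunov's convexity theorem it always has a maximizer with values in $\{0,1\}$.

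The core of the proof, on both spaces, is the following uniform law of large numbers.

\begin{prop}\label{prop:trace}
Let $W_n\subset\Z^d$ satisfy $(\mathcal W)$, let $k\geq1$ and $b:\{0,1\}\to\R$, and set $D=\diag(b(\one_{x\in X}))_{x\in W_n}$. Then, uniformly over all spectral densities $\phi$,
$$\E_\phi\sup_{a}\Big|\tr\big((DK^a[W_n])^k\big)-\E_\phi\tr\big((DK^a[W_n])^k\big)\Big|=o(|W_n|),$$
where the supremum is over all measurable functions $a:\X^*\to[-1,1]$.
\end{prop}

\subsection{Behaviour of the approximate likelihood}

Up to an additive constant, the approximation of \cite{PL} is
$$\tilde l(\psi|X)=\int_{\X^*}\log(1-\psi(\xi))\der\xi+\frac1{|W|}\logdet K^{\psi/(1-\psi)}[X\cap W].$$
Its first term rewards oscillations of $\psi$ that are too fast for the second term to detect. As a consequence, Corollary~\ref{cor:mle} is false for $\tilde l$.

\begin{prop}\label{prop:approx}
Let $0<M<1$, let $B\subset\X^*$ be bounded with positive measure, and let $\F=\{\psi:0\leq\psi\leq M\one_B\}$. For any window and any configuration, $\tilde l(\cdot|X)$ attains its maximum on $\F$, and every maximizer $\tilde\phi$ satisfies
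$$\int\tilde\phi\ \leq\ \frac{M}{|\log(1-M)|}\ \frac{\#(X\cap W)}{|W|}.$$
\end{prop}

The left-hand side is the fitted intensity, and $M/|\log(1-M)|<1$. Since $\#(X\cap W)/|W|$ converges to $\int\phi$ and $d_W(\phi,\tilde\phi)\geq|\int\phi-\int\tilde\phi|$, this estimator is inconsistent at every nonzero $\phi\in\F$.

\subsection{The minimax rate on the lattice}

\begin{theo}\label{th:rate}
Let $W=\{0,\dots,n-1\}^d\subset\Z^d$ and $0<\delta<1/2$. Let $\F_\delta$ be the set of all spectral densities with values in $[\delta,1-\delta]$. As $n\to\infty$,
$$\inf_{\hat\phi}\ \sup_{\phi\in\F_\delta}\E_\phi\big[d_W(\phi,\hat\phi)\big]=|W|^{-1/4+o(1)},$$
where the infimum is over all estimators based on $X\cap W$. This rate is attained by maximizing the likelihood over a finite subset of $\F_\delta$.
\end{theo}

The proof shows that the model has an effective dimension $|W|^{1/2+o(1)}$, although its number of parameters is of order $|W|$.

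\section{Application to kernels and to parametric families}\label{sec:appli}

On $\R^d$, a real stationary kernel is determined by the law of the DPP, so the kernel itself can be recovered.

\begin{corr}\label{cor:kernel}
Let $\X=\R^d$ and assume $(\mathcal W)$ and \eqref{eq:summable}.
\begin{itemize}
\item[(i)] If $\F$ satisfies $(\mathcal T)$ and consists of even functions, then for every $\phi\in\F$ and every MLE, $K_0^{\hat\phi_n}\to K_0^\phi$ locally uniformly, $\P_\phi$-almost surely.
\item[(ii)] Let $\Theta$ be a compact metric space and let $\phi_\theta$, $\theta\in\Theta$, be distinct even spectral densities such that $\theta\mapsto K_0^{\phi_\theta}(x)$ is continuous for every $x$. Then any MLE of $\theta$ is strongly consistent.
\end{itemize}
\end{corr}

Part (ii) covers the Gaussian, Cauchy, Whittle--Mat\'ern and Bessel families of \cite[Section 4.1]{PL} on compact sets of positive parameters. The shape parameter may be unknown and the intensity may take its maximal value. The Bessel kernel, which is not integrable and has a discontinuous spectral density, needs no separate treatment.

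\section{Conclusion}\label{sec:concl}

The consistency question of \cite{PL} has a positive answer for the exact likelihood, and this answer does not require a parametric model. For their approximate likelihood, some restriction on the oscillations of the spectral density is necessary.

Our proof gives no rate for the unrestricted MLE, and we do not know whether it attains the rate of Theorem~\ref{th:rate}. That theorem is proved only on $\Z^d$ and for $\delta>0$. We have also not addressed the computation of the unrestricted MLE, which is a non-concave maximization problem.

\section{Proofs of Sections \ref{sec:main} and \ref{sec:appli}}\label{sec:proofs}

We write $W$ for $W_n$. The constants $C$ and $c$ may change from line to line, and never depend on $n$ or on the spectral densities. All $o(\cdot)$ terms are uniform in the spectral densities and symbols.

\subsection{Proof of Proposition \ref{prop:trace}}

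\paragraph{Step 1: reductions.} We may assume that $|b|\leq1$ and that $W\subset\prod_i\{0,\dots,n_i-1\}$ with $\prod_in_i\leq C|W|$. We view $W$ as a subset of the group $G=\prod_i\Z/3n_i\Z$, whose order $N$ satisfies $|W|\leq N\leq C|W|$. Let $F$ be the unitary Fourier matrix of $G$, so that $|F(x,\xi)|=N^{-1/2}$.

Convolve the symbol with the product of the de la Vall\'ee Poussin kernels whose Fourier coefficients equal $1$ for $|h_i|\leq n_i$ and $0$ for $|h_i|\geq2n_i$. This product has $L^1$ norm at most $3^d$. Sampling the result at the frequencies of $G$ shows that $K^a[W]$ is the restriction to $W$ of $3^dA$, where $A$ belongs to the set of circulant matrices
$$\mathcal C=\{F\diag(a')F^*:\ a'\in[-1,1]^N\}.$$
Extending $D$ by zero, we are left with $\tr((DA)^k)$ for $A\in\mathcal C$.

Next, extend $b$ to a $2$-Lipschitz function from $\R$ to $[-1,1]$. Fix $\tau>0$, let $(g_x)_{x\in\Z^d}$ be independent standard Gaussian variables, independent of $X$, and put
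$$\bar\sigma_x=b(\one_{x\in X}+\sqrt\tau g_x)\quad(x\in\Z^d),\qquad\sigma_x=\one_W(x)\bar\sigma_x\quad(x\in G).$$
We identify vectors indexed by $G$ with diagonal matrices. Then
$$\E\sup_{A\in\mathcal C}\big|\tr((DA)^k)-\tr((\sigma A)^k)\big|\leq k\,\E\|D-\sigma\|_1\leq2k\sqrt\tau|W|.$$
It thus suffices to prove the result for $\sigma$, with $\tau$ fixed. By Lemma~\ref{lem:transport}, $\sigma$ has the law of a $\Lambda$-Lipschitz function of a standard Gaussian vector, where $\Lambda$ only depends on $\tau$.

\paragraph{Step 2: words.} For $s\in[-1,1]^G$, a \emph{word of length $k$} is a product
$$w=A_0sA_1\cdots sA_k,\qquad A_i=F\diag(a_i)F^*\in\mathcal C.$$
Its parameters are $a=(a_0,\dots,a_k)$. Words are contractions, and products and adjoints of words are words. Define
$$\Delta_k(s)=\frac1N\sup\big\{|wF|_4^4:\ w\text{ is a word of length at most }k\big\}.$$
We will prove by induction that
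\begin{equation}\label{eq:flat}
\E\Delta_k(\sigma)\longrightarrow0\quad\text{for every }k\geq0.
\end{equation}
Clearly $\Delta_0\leq1/N$. We will use the following consequence of the Cauchy--Schwarz inequality. If $w$ has length at most $k-1$, and $S$ is a matrix with entries in $[0,1]$ whose sum is at most $N$, then
\begin{equation}\label{eq:CS}
\sum_{y,\xi}|(wF)(y,\xi)|^2S(y,\xi)\leq N\sqrt{\Delta_{k-1}(s)}.
\end{equation}
This applies in particular to $S(y,\xi)=|B(y,\xi)|^2$ when $B$ is a contraction.

\paragraph{Step 3: mixed derivatives.} Let $w_1,\dots,w_4$ be words of length $k\geq1$ with separate parameters, and put $M_i=w_iF$. We consider the two polynomials
$$f(s,a)=\sum_{x,\xi}M_1(x,\xi)\Pi(x,\xi),\qquad\text{with}\quad\Pi=\overline F\quad\text{or}\quad\Pi=\overline{M_2}\circ M_3\circ\overline{M_4},$$
where $\circ$ is the entrywise product and $a$ collects all the parameters involved. The first polynomial is $\tr w_1$. The second equals $|wF|_4^4$ when the four words are equal to $w$. Both are linear in the parameter of each circulant factor. In both cases $\Pi$ is a contraction, by Schur's inequality $\|B\circ B'\|\leq\|B\|\|B'\|$.

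The derivative $\partial f/\partial s_y$ has one term for each occurrence of $s$. Up to relabelling and complex conjugation, such a term comes from a factorization $w_1=w'sw''$, where $w'$ and $w''$ have length at most $k-1$. It equals
\begin{equation}\label{eq:term}
\sum_{x,\xi}w'(x,y)\,(w''F)(y,\xi)\,\Pi(x,\xi)=(w''F\Pi^{\mathsf T}w')(y,y),
\end{equation}
so $|\partial f/\partial s_y|\leq4k$.

Now fix one circulant factor and differentiate \eqref{eq:term} in the coordinate $\zeta$ of its parameter. This replaces the factor by $FE_\zeta F^*$ and gives a matrix $H(y,\zeta)$. We claim that $|H|_2^2\leq N\sqrt{\Delta_{k-1}(s)}$. There are three cases.
\begin{itemize}
\item The factor lies in $w''$. Then $H(y,\zeta)=(vF)(y,\zeta)B(\zeta,y)$, where the word $v$ is the part of $w''$ to the left of the factor and $B$ is a contraction. The claim follows from \eqref{eq:CS}.
\item The factor lies in $w'$. Then $H(y,\zeta)=B(y,\zeta)(F^*v)(\zeta,y)$, where $v$ is the part of $w'$ to the right of the factor and $B$ is a contraction. We apply \eqref{eq:CS} to $v^*$.
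\item The factor lies in another word, say $w_2$, the other choices being identical. Then $H=U^{\mathsf T}Z$, where $U$ and $Z$ have rows indexed by the pairs $(x,\xi)$ and
$$U((x,\xi),y)=w'(x,y)(w''F)(y,\xi)M_3(x,\xi),\qquad Z((x,\xi),\zeta)=\overline{\partial_\zeta M_2(x,\xi)\,M_4(x,\xi)}.$$
For a vector $z$, the matrix $\sum_\zeta z_\zeta\partial_\zeta M_2$ is $\diag(z)$ multiplied on each side by a contraction, so its norm $|\cdot|_2$ is at most $\|z\|$. Since the entries of $M_4$ are bounded by $1$, we get $\|Z\|\leq1$. Hence
$$|H|_2^2\leq|U|_2^2=\sum_{y,\xi}|(w''F)(y,\xi)|^2S(y,\xi),\qquad S(y,\xi)=\sum_x|w'(x,y)|^2|M_3(x,\xi)|^2.$$
The entries of $S$ lie in $[0,1]$ and their sum is at most $N$, so \eqref{eq:CS} applies again.
\end{itemize}
Therefore the function $h$ of Lemma~\ref{lem:width} satisfies $h\leq C_k\sqrt{\Delta_{k-1}}$ for both polynomials. Letting $n\to\infty$ and then $\alpha\to0$ in that lemma, we obtain
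\begin{equation}\label{eq:implication}
\E\Delta_{k-1}(\sigma)\to0\quad\Longrightarrow\quad\E\sup_a|f(\sigma,a)-\E f(\sigma,a)|=o(N).
\end{equation}

\paragraph{Step 4: the induction.} Assume that $\E\Delta_{k-1}(\sigma)\to0$. By \eqref{eq:implication} for the second polynomial, \eqref{eq:flat} will follow if $\E|M(\sigma)|_4^4=o(N)$, uniformly over $M(s)=wF$ with $w$ of length $k$ and \emph{deterministic} parameters.

We first bound the fluctuations. Inequality \eqref{eq:pisier}, applied with the fourth power to each entry of $M$, gives
$$\E|M(\sigma)-\E M(\sigma)|_4^4\leq C\sum_{w=w'\sigma w''}\E\sum_{x,\xi}\Big(\sum_y|w'(x,y)|^2|(w''F)(y,\xi)|^2\Big)^2.$$
The row and column sums of $(|w'(x,y)|^2)$ are at most $1$. By Jensen's inequality, the sum over $x$ and $\xi$ is at most $|w''F|_4^4$. The right-hand side is thus at most $CN\,\E\Delta_{k-1}(\sigma)=o(N)$.

For the mean we use stationarity. Given $u\in\Z^d$, let $(\theta_u\sigma)_x=\sigma_{x+u}$, with addition in $G$. The vector $(\one_W(x)\bar\sigma_{x+u})_x$ has the law of $\sigma$, and it differs from $\theta_u\sigma$ in at most $2|W\setminus(W-u)|=o(N)$ coordinates. Since $|M(s)-M(s')|_2\leq k|s-s'|_2$, we get
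$$|\E M(\sigma)-\E M(\theta_u\sigma)|_2^2=o(N).$$
Translations commute with circulant matrices and multiply each column of $F$ by a phase. Hence $|\E M(\theta_u\sigma)(x,\xi)|=|\E M(\sigma)(x+u,\xi)|$.

Let $M^\circ$ be the average of $\E M(\theta_u\sigma)$ over $m$ fixed distinct vectors $u$. These vectors are distinct in $G$ for large $n$. The columns of $\E M(\sigma)$ have norm at most $1$, so the entries of $M^\circ$ are bounded by $m^{-1/2}$. Consequently $|M^\circ|_4^4\leq|M^\circ|_2^2/m\leq N/m$, while
$$|\E M(\sigma)-M^\circ|_4^4\leq4|\E M(\sigma)-M^\circ|_2^2=o(N).$$
As $m$ is arbitrary, $|\E M(\sigma)|_4^4=o(N)$. This proves \eqref{eq:flat}. The proposition now follows from \eqref{eq:implication} for the first polynomial.\qed

\subsection{A perturbed likelihood}\label{sec:perturbed}

The densities $p_\psi$ can vanish, so we compare them with the densities of noisy DPPs. Fix $0<\eta<1/4$. On $\Z^d$, flip the state of each site of $W$ independently with probability $\eta$. On $\R^d$, delete each point independently with probability $\eta$, and add an independent Poisson process of intensity $\eta$ on $W$. Let $Q_\psi$ be the law obtained from $P_\psi$ in this way, and $q_\psi$ its density.

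On $\Z^d$, computing the joint intensities shows that flipping turns a DPP with kernel $K$ into a DPP with kernel $(1-2\eta)K+\eta I$. By \eqref{eq:discrete},
\begin{equation}\label{eq:qdiscrete}
\log q_\psi(x)=-|W|\log2+\sum_{k\geq1}\frac{(-1)^{k-1}(1-2\eta)^k}{k}\tr\big((sK^{2\psi-1}[W])^k\big).
\end{equation}

On $\R^d$, define $v_z^\psi\in L^2(\R^d)$ by $v^\psi_z(\xi)=\sqrt{\psi(\xi)}e^{-2i\pi\langle z,\xi\rangle}$, so that $K^\psi(y,z)=(v_y^\psi)^*v_z^\psi$. Put
$$\mathcal B=(1-\eta)\int_Wv^\psi_z(v^\psi_z)^*\der z,\qquad\mathcal H_\psi(x)=\frac{1-\eta}\eta\sum_{z\in x}v^\psi_z(v^\psi_z)^*-\mathcal B.$$
The thinned process is the DPP with spectral density $\psi'=(1-\eta)\psi$. Its operator on $L^2(W)$ has the same nonzero eigenvalues as $\mathcal B$, so $\mathcal H_\psi(x)\geq-(1-\eta)I$. Expanding the inverse in a geometric series gives $L^{\psi'}_{[W]}(y,z)=(1-\eta)(v_y^\psi)^*(I-\mathcal B)^{-1}v_z^\psi$. Summing \eqref{eq:continuous} over the possible sets of added points, we find
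\begin{equation}\label{eq:qcontinuous}
q_\psi(x)=e^{-\eta|W|}\det(I-\mathcal B)\det\big(\eta I+L^{\psi'}_{[W]}[x]\big)=e^{-\eta|W|}\eta^{\#x}\det(I+\mathcal H_\psi(x)).
\end{equation}
For self-adjoint trace class operators $\mathcal H,\mathcal H'\geq-(1-\eta)I$, differentiation along the segment between them gives
\begin{equation}\label{eq:logdetlip}
|\logdet(I+\mathcal H)-\logdet(I+\mathcal H')|\leq\eta^{-1}\|\mathcal H-\mathcal H'\|_1.
\end{equation}

On both spaces, $\log q_\psi$ is $\Lambda_\eta$-Lipschitz for all $\psi\in\F$. One can take $\Lambda_\eta=\log(1/\eta)$ on $\Z^d$, by the definition of flipping, and $\Lambda_\eta=\log(1/\eta)+\bar\rho/\eta^2$ on $\R^d$, by \eqref{eq:qcontinuous} and \eqref{eq:logdetlip}. Considering the event that the noise changes nothing, we also get
\begin{equation}\label{eq:pq}
\log p_\psi(x)\leq\log q_\psi(x)+2\eta(|W|+\#x).
\end{equation}
On $\R^d$ the two densities are continuous. Hence \eqref{eq:pq} holds for all configurations in the support of $\nu$ restricted to $W$, and so almost surely for all $\psi$ at once.

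In the next lemma and in the proof of Theorem~\ref{th:main}, $X$ stands for $X\cap W$.

\begin{lem}\label{lem:ulln}
Assume $(\mathcal W)$ and $(\mathcal T)$, and let $\Gamma(X)=\sup_{\psi\in\F}|\log q_\psi(X)-\E_\phi\log q_\psi(X)|$. For fixed $\eta$, we have $\E_\phi\Gamma(X)=o(|W|)$ uniformly in $\phi\in\F$.
\end{lem}

\begin{proof}
On $\Z^d$, the $k$-th term of \eqref{eq:qdiscrete} is bounded by $(1-2\eta)^k|W|$. We truncate the series and apply Proposition~\ref{prop:trace} to each remaining term.

On $\R^d$ we discretize. Fix $\epsilon>0$ and let $c_j=\epsilon(j+[0,1)^d)$ for $j\in\Z^d$. The sets $W^\epsilon=\{j:c_j\subset W\}$ satisfy $(\mathcal W)$ on $\Z^d$, and their cells cover $W$ up to a volume $o(|W|)$. Let $\Omega=[-\frac1{2\epsilon},\frac1{2\epsilon})^d$. Put $u_z^\psi=\one_\Omega v^\psi_{\epsilon j}$ if $z\in c_j$ with $j\in W^\epsilon$, and $u^\psi_z=0$ otherwise. For $z$ in one of these cells,
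$$\|v_z^\psi-u_z^\psi\|^2\leq\omega(\epsilon)^2:=\sup_{\chi\in\F}\int\chi(\xi)\min\big(4,4\pi^2d\epsilon^2\|\xi\|^2\big)\der\xi,$$
and $\omega(\epsilon)\to0$ as $\epsilon\to0$ by $(\mathcal T)$. The functions $\epsilon^{d/2}e^{-2i\pi\langle\epsilon j,\xi\rangle}$ form an orthonormal basis of $L^2(\Omega)$. Therefore, for $i,j\in W^\epsilon$,
\begin{equation}\label{eq:lattice}
\int_Wu_z^\psi(u_z^\psi)^*\der z\leq I\qquad\text{and}\qquad\epsilon^d(u^\psi_{\epsilon i})^*u^\psi_{\epsilon j}=K^{\psi_\epsilon}(i,j),
\end{equation}
where $\psi_\epsilon=\psi(\cdot/\epsilon)$, restricted to $[-1/2,1/2)^d$, is a spectral density for $\Z^d$.

Let $Y$ be the DPP on $W$ with kernel $(u_y^\phi)^*u_z^\phi$, which exists by \eqref{eq:lattice}. It has at most one point in each cell of $W^\epsilon$ and no point elsewhere. Its occupied cells form the restriction to $W^\epsilon$ of the lattice DPP with spectral density $\phi_\epsilon$. The operators of $X$ and $Y$ have the form $R^*R$, where $R$ maps $f$ to $\int_Wf(z)v_z^\phi\der z$ or to $\int_Wf(z)u_z^\phi\der z$. By the Cauchy--Schwarz inequality for Hilbert--Schmidt operators, their distance in trace norm is at most
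$$2\sqrt{\bar\rho|W|}\Big(\int_W\|v_z^\phi-u_z^\phi\|^2\der z\Big)^{1/2}\leq\big(2\sqrt{\bar\rho}\,\omega(\epsilon)+o(1)\big)|W|.$$
By Lemma~\ref{lem:coupling} and the Lipschitz property of $\log q_\psi$, we may replace $X$ by $Y$, in the centering as well, at a cost $(C_\eta\omega(\epsilon)+o(1))|W|$. Here $C_\eta$ does not depend on $\epsilon$.

The factor $\eta^{\#Y}$ in \eqref{eq:qcontinuous} does not depend on $\psi$, and by (P1) it contributes fluctuations $O(\sqrt{|W|})$. Define $\mathcal H'_\psi$ like $\mathcal H_\psi$, with $u$ in place of $v$. Then $\mathcal H'_\psi\geq-(1-\eta)I$ by \eqref{eq:lattice}, and
$$\sup_{\psi\in\F}\|\mathcal H_\psi(Y)-\mathcal H'_\psi(Y)\|_1\leq2\sqrt{\bar\rho}\,\omega(\epsilon)\big(\eta^{-1}\#Y+|W|\big)+o(|W|).$$
By \eqref{eq:logdetlip}, we may replace $\mathcal H_\psi$ by $\mathcal H'_\psi$ at a cost of the same form as before.

The operator $\mathcal H'_\psi(Y)$ has rank at most $\epsilon^{-d}|W|$ and spectrum in $[-1+\eta,\eta^{-1}\epsilon^{-d}]$. By \eqref{eq:lattice},
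$$\tr\big(\mathcal H'_\psi(Y)^k\big)=(1-\eta)^k\tr\big((DK^{\psi_\epsilon}[W^\epsilon])^k\big),\qquad D=\diag\big(\eta^{-1}\epsilon^{-d}\#(Y\cap c_j)-1\big)_{j\in W^\epsilon}.$$
Approximate $\log(1+\cdot)$ uniformly on this interval by polynomials vanishing at $0$. Proposition~\ref{prop:trace} then gives, for fixed $\epsilon$,
$$\E\sup_{\psi\in\F}\big|\logdet(I+\mathcal H'_\psi(Y))-\E\logdet(I+\mathcal H'_\psi(Y))\big|=o(|W|).$$
Hence $\limsup_n\sup_\phi\E_\phi\Gamma(X)/|W|\leq C_\eta\omega(\epsilon)$, and we let $\epsilon\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

For fixed $\eta$, consider the event
$$\Gamma(X)\leq\eta|W|,\qquad\#X\leq(1+\bar\rho)|W|,\qquad q_\phi(X)\leq e^{\eta|W|}p_\phi(X).$$
Its complement has an exponentially small probability in $|W|$, uniformly in $\phi$. For the first condition this follows from Lemma~\ref{lem:ulln} and (P2), since $\Gamma$ is $\Lambda_\eta$-Lipschitz. For the second it follows from (P2), and for the third from Markov's inequality. Moreover,
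$$\E_\phi\log q_\psi(X)-\E_\phi\log q_\phi(X)=\KL(P_\phi\|Q_\phi)-\KL(P_\phi\|Q_\psi),$$
and $\KL(P_\phi\|Q_\phi)\leq2\eta(1+\bar\rho)|W|$ by \eqref{eq:pq}. Using \eqref{eq:pq} again, we find that on the above event
\begin{equation}\label{eq:chain}
l(\psi|X)-l(\phi|X)\leq-\frac{\KL(P_\phi\|Q_\psi)}{|W|}+(9+4\bar\rho)\eta\quad\text{for all }\psi\in\F.
\end{equation}
This gives \eqref{eq:nooverfit} when $\eta$ is small enough.

Suppose now that $d_W(\phi,\psi)>t$. Choose a $1$-Lipschitz function $f$ with $\E_\psi f-\E_\phi f>t|W|$, and let $\mathcal A=\{f\leq\E_\phi f+t|W|/4\}$. By (P2), $P_\phi(\mathcal A)\geq1/2$ for large $n$.

Let $Z$ be the number of changes made by the noise to a sample of $P_\psi$. By (P1), it is distributed as a sum of independent Bernoulli and Poisson variables, so $\E e^Z\leq\exp(2\eta(1+\bar\rho)|W|)$. If the noisy sample lies in $\mathcal A$, then either $Z>t|W|/4$, or the value of $f$ on the original sample is below $\E_\psi f-t|W|/2$. When $2\eta(1+\bar\rho)\leq t/8$, we deduce that
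$$Q_\psi(\mathcal A)\leq e^{-t|W|/8}+5\exp\Big(-\frac{t^2|W|}{32(t+4\bar\rho)}\Big).$$
Consequently, for large $n$,
$$\KL(P_\phi\|Q_\psi)\geq P_\phi(\mathcal A)\log\frac1{Q_\psi(\mathcal A)}-\log2\geq c_t|W|,$$
where $c_t>0$ depends on $t$ and $\bar\rho$ but not on $\eta$. Choosing $\eta$ such that also $(9+4\bar\rho)\eta\leq c_t/2$, we obtain \eqref{eq:separation} from \eqref{eq:chain}.\qed

\subsection{Proof of Proposition \ref{prop:approx}}

Put $g=\psi/(1-\psi)$, $\gamma=M/(1-M)$ and $\kappa=\gamma^{-1}\log(1+\gamma)$. The constraint on $\psi$ reads $0\leq g\leq\gamma\one_B$. By concavity, $\log(1-\psi)=-\log(1+g)\leq-\kappa g$, with equality exactly where $g\in\{0,\gamma\}$. Thus
$$\tilde l(\psi|X)\leq J(g):=-\kappa\int g+\frac1{|W|}\logdet K^g[X\cap W].$$
The value $J(\gamma\one_B)$ is finite, because distinct exponentials are linearly independent on $B$. Also, $J$ depends on $g$ through finitely many integrals. By Lyapunov's convexity theorem, the vector of these integrals ranges over a compact set, each point of which is reached by some $g$ with values in $\{0,\gamma\}$.

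Hence $\tilde l$ and $J$ have the same maximum. If $\tilde\phi$ maximizes $\tilde l$, then the associated $g$ maximizes $J$ and takes its values in $\{0,\gamma\}$ almost everywhere. Since $J(\lambda g)\leq J(g)$ for $0<\lambda<1$, the derivative at $\lambda=1$ is nonnegative, that is, $\kappa\int g\leq\#(X\cap W)/|W|$. We conclude with $\tilde\phi=Mg/\gamma$ and $\kappa\gamma=|\log(1-M)|$.\qed

\subsection{Proof of Theorem \ref{th:rate}}

Write $V=|W|$. Both bounds rely on the following estimate. Its proof uses the martingale property of conditional kernels, which is due in general to Bufetov, Qiu and Shamov \cite{BQS}.

\begin{lem}\label{lem:KL}
Let $r\geq2$, and let $P,P'$ be the laws of two DPPs on $V$ sites whose Hermitian kernels $K,K'$ have their spectra in $[\delta,1-\delta]$. Then $\KL(P\|P')\leq CV^{1-2/r}|K-K'|_r^2$, where $C$ only depends on $r$ and $\delta$.
\end{lem}

\begin{proof}
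Let $A=2K-I$. For $s\in\{-1,0,1\}^W$, set $R(s)=A(I+sA)^{-1}$, a Hermitian matrix of norm at most $1/\delta$. Define $A'$ and $R'$ from $K'$ in the same way, and let $T=R'-R$. Adding $u$ to $s_x$ multiplies $\det(I+sA)$ by $1+uR_{xx}$ and changes $R$ into
\begin{equation}\label{eq:update}
R-\frac u{1+uR_{xx}}RE_xR.
\end{equation}
In particular, it divides the column $x$ of $R$ by $1+uR_{xx}$.

Let $\sigma\in\{-1,1\}^W$ encode a sample of $P$. If $s$ has $j$ nonzero coordinates, then by \eqref{eq:discrete} $\sigma$ agrees with $s$ on them with probability $2^{-j}\det(I+sA)$. Given this event, and if $s_x=0$, we have $\sigma_x=\pm1$ with probability $(1\pm R_{xx})/2$. This probability lies in $[\delta,1-\delta]$, because $P$ is obtained by flipping the sites of another DPP with probability $\delta$. Hence the factor $1+uR_{xx}$ lies in $[\delta,1/\delta]$ for every change of $s_x$ within $\{-1,0,1\}$. The same holds for $R'$.

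Write $s^{x,j}$ for $s$ with $s_x$ replaced by $j$. Matrices without an argument are evaluated at $s$. Put $H_{yz}=|R_{yz}|+|R'_{yz}|$ and
$$B_x(y,z)=|T_{yx}|H_{xz}+H_{yx}|T_{xz}|+H_{yx}|T_{xx}|H_{xz}.$$
Subtracting \eqref{eq:update} from its analogue for $R'$ gives
\begin{equation}\label{eq:increment}
|T(s^{x,j})_{yz}-T_{yz}|\leq CB_x(y,z),\qquad j\in\{-1,0,1\}.
\end{equation}
The matrix $(H_{yz}^2)$ has bounded row and column sums. Jensen's inequality, applied to each of the three terms of $B_x$, yields $\sum_{y,z}(\sum_xB_x(y,z)^2)^{r/2}\leq C|T|_r^r$. By H\"older's inequality,
\begin{equation}\label{eq:remainder}
\mathcal E:=\sum_{x,y,z}\big(|T_{yz}|^{r-2}B_x(y,z)^2+B_x(y,z)^r\big)\leq C|T|_r^r.
\end{equation}

We now reveal the sites at independent uniform times in $[0,1]$. At time $t$, let $s_x=\sigma_x$ if $x$ has been revealed, and $s_x=0$ otherwise. Russo's formula, applied conditionally on $\sigma$, gives for any function $\Phi$
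\begin{equation}\label{eq:russo}
\frac{\der}{\der t}\E\Phi(s)=\sum_x\E\big[\Phi(s^{x,\sigma_x})-\Phi(s^{x,0})\big].
\end{equation}
Given $s^{x,0}$, the increment of $R$ has mean zero by \eqref{eq:update}. The same computation for $R'$ gives
$$\E\big[T(s^{x,\sigma_x})-T(s^{x,0})\,\big|\,s^{x,0}\big]=\Big(\frac{T_{xx}}{1-(R'_{xx})^2}R'E_xR'\Big)(s^{x,0})=\lambda_xR'E_xR'.$$
The last expression is evaluated at $s$, and $|\lambda_x|\leq C|T_{xx}|$, by the rule for columns following \eqref{eq:update} and by \eqref{eq:increment} with $y=z=x$. Its entries are thus bounded by $CB_x(y,z)$.

Take $\Phi=|T|_r^r$ in \eqref{eq:russo}. In each term, expand $|\cdot|^r$ to first order at $T(s^{x,0})_{yz}$, replace the increment by its conditional mean, and then move the point where the gradient is evaluated to $T_{yz}$. The Hessian of $|\cdot|^r$ at $\zeta\in\mathbb C$ is bounded by $C|\zeta|^{r-2}$, so by \eqref{eq:increment} these operations cost at most $C\,\E\mathcal E$ in total. We obtain
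$$\frac{\der}{\der t}\E|T|_r^r\leq r\,\E\big[|T|_r^{r-1}\,|R'\diag(\lambda)R'|_r\big]+C\,\E\mathcal E.$$
The map $\lambda\mapsto R'\diag(\lambda)R'$ has norm at most $\delta^{-2}$ from $\ell^2$ to $|\cdot|_2$ and from $\ell^\infty$ to $|\cdot|_\infty$. By Riesz--Thorin interpolation, $|R'\diag(\lambda)R'|_r\leq C|T|_r$. With \eqref{eq:remainder} and Gronwall's lemma, this gives $\E|T|_r^r\leq C|K-K'|_r^r$ for all $t\in[0,1]$.

Finally, take $\Phi(s)=\logdet(I+sA)-\logdet(I+sA')$. Its mean is $0$ at time $0$ and $\KL(P\|P')$ at time $1$. The term $x$ of \eqref{eq:russo} is now the expected divergence between two Bernoulli laws with parameters in $[\delta,1-\delta]$ that differ by $|T(s^{x,0})_{xx}|/2\leq C|T_{xx}|$. The derivative is thus at most $C\sum_x\E|T_{xx}|^2\leq CV^{1-2/r}(\E|T|_r^r)^{2/r}$.
\end{proof}

\paragraph{Upper bound.} Let $\epsilon=V^{-1/4}$. Round the real and imaginary parts of $K_0^\phi(h)$, $h\in W-W$, towards zero to multiples of $\epsilon$. By Parseval's identity, the absolute values of the resulting integers have a sum at most $\epsilon^{-2}$. This splits $\F_\delta$ into at most $(CV)^{\sqrt V}$ classes. Let $\mathcal N$ contain one element of each class, and let $\hat\phi$ maximize the likelihood over $\mathcal N$.

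Let $\phi^\circ\in\mathcal N$ be in the class of $\phi$. On $W-W$, the difference $K_0^\phi-K_0^{\phi^\circ}$ is bounded by $3\epsilon$ and has $\ell^2$ norm at most $1$. So $|K^\phi[W]-K^{\phi^\circ}[W]|_r^r\leq V(3\epsilon)^{r-2}$, and Lemma~\ref{lem:KL} gives $\KL(P_\phi\|P_{\phi^\circ})\leq CV^{1/2+1/r}$.

We conclude by the classical affinity argument \cite{BC}. Let $\pi(\psi)=\sum_x\sqrt{p_\phi(x)p_\psi(x)}$. The variable $\sum_{\psi\in\mathcal N}\pi(\psi)^{-1}\sqrt{p_\psi/p_\phi}$ has mean $\#\mathcal N$ under $P_\phi$. Since $\hat\phi$ has a likelihood at least that of $\phi^\circ$, Jensen's inequality yields
$$\E_\phi[-\log\pi(\hat\phi)]\leq\log\#\mathcal N+\tfrac12\KL(P_\phi\|P_{\phi^\circ})\leq CV^{1/2+1/r}.$$
On the other hand, take a $1$-Lipschitz function $f$ with $\E_\psi f-\E_\phi f=Vd_W(\phi,\psi)$, and let $\mathcal A=\{2f\leq\E_\phi f+\E_\psi f\}$. By (P2),
$$\pi(\psi)\leq\sqrt{P_\phi(\mathcal A^c)}+\sqrt{P_\psi(\mathcal A)}\leq2\sqrt5\exp\big(-Vd_W(\phi,\psi)^2/320\big).$$
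Hence $\E_\phi[d_W(\phi,\hat\phi)^2]\leq CV^{-1/2+1/r}$ for every $r\geq2$, which is the upper bound.

\paragraph{Lower bound.} Fix $0<\gamma<1/2$. Let $\ell=\lceil n^{1/2+\gamma}\rceil$ and $m=\ell^d$, so that $m\sim V^{1/2+\gamma}$. For $S\subset\{1,\dots,\ell\}^d$, set
$$\phi_S(\xi)=\frac12+2\beta\sum_{h\in S}\pm\cos(2\pi\langle h,\xi\rangle),\qquad\beta=\frac c{\sqrt{m\log m}}.$$
By the Salem--Zygmund inequality \cite[Chapter 6]{Kahane}, the signs can be chosen so that the sum is bounded by $C\sqrt{m\log m}$. Then $\phi_S\in\F_\delta$ if $c$ is small enough. Lemma~\ref{lem:KL}, with $r$ large, gives
\begin{equation}\label{eq:fanoKL}
\KL(P_{\phi_S}\|P_{\phi_\emptyset})\leq CVm^{2/r-1}=o(m).
\end{equation}
By the Varshamov--Gilbert bound, there are at least $2^{m/8}$ sets $S$, including $\emptyset$, whose pairwise symmetric differences have at least $m/8$ elements. Take two of them, labelled so that $J=S\setminus S'$ has at least $m/16$ elements. Let $\sigma,\sigma'\in\{-1,1\}^W$ encode any coupling $(X,X')$ of the two DPPs, and put
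$$f(\sigma)=\sum_{x\in\{0,\dots,n-\ell-1\}^d}\ \sum_{h\in J}\sigma_x\sigma_{x+h}.$$
Since $\E[\sigma_x\sigma_{x+h}]=-4|K_0(h)|^2$ for both processes, we have $\E f(\sigma')-\E f(\sigma)\geq cV/\log V$.

The identity $\sigma_x\sigma_y-\sigma'_x\sigma'_y=(\sigma_x-\sigma'_x)\sigma_y+\sigma'_x(\sigma_y-\sigma'_y)$ shows that
$$f(\sigma)-f(\sigma')=\sum_{x\in W}(\sigma_x-\sigma'_x)(Y_x+Y'_x),$$
where $Y_x$ and $Y'_x$ are sums of at most $m$ distinct coordinates of $\sigma$ and of $\sigma'$ respectively. These sums are centered. By (P1) and Hoeffding's inequality, all of them are bounded by $\sqrt{6m\log V}$, except with probability $4V^{-2}$. As $|f|\leq V^2$, we get
$$cV/\log V\leq4\sqrt{6m\log V}\ \E[\#(X\triangle X')]+8.$$
Thus $d_W(\phi_S,\phi_{S'})\geq cm^{-1/2}(\log V)^{-3/2}$. With \eqref{eq:fanoKL}, Fano's inequality \cite[Theorem 2.5]{Tsybakov} bounds the minimax risk from below by $cV^{-1/4-\gamma/2}(\log V)^{-3/2}$. Since $\gamma$ is arbitrary, the theorem follows.\qed

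\subsection{Proof of Corollary \ref{cor:kernel}}

For (i), by Corollary~\ref{cor:mle} it suffices to consider a deterministic sequence $\psi_n\in\F$ with $d_{W_n}(\phi,\psi_n)\to0$. For any cube $B$, the window $W_n$ contains $(1-o(1))|W_n|/|B|$ non-overlapping translates of $B$. By stationarity, $d_B(\phi,\psi_n)\to0$, so the laws on $B$ converge in total variation.

Any subsequence has a further subsequence converging weak-$*$ in $L^\infty$ to an even spectral density $\psi$. By $(\mathcal T)$, the kernels then converge locally uniformly to $K_0^\psi$. The moments of $\#(X\cap B)$ stay bounded by (P1), so the joint intensities pass to the limit. By continuity, $\det K^\psi[x]=\det K^\phi[x]$ for all finite sets $x$.

If $K_0^\phi(0)=0$, both kernels vanish. Otherwise fix $h\neq0$ and take $x=\{jh/m:0\leq j\leq m\}$, with $m$ so large that both kernels are positive at $h/m$. Two real symmetric matrices with the same principal minors are conjugate by a diagonal matrix of signs \cite{RKT}. Here consecutive signs must be equal, so $K_0^\psi(h)=K_0^\phi(h)$. This proves (i).

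For (ii), if $\theta_j\to\theta$, then L\'evy's continuity theorem shows that the measures $\phi_{\theta_j}(\xi)\der\xi$ are tight. As $\Theta$ is compact, $(\mathcal T)$ holds. By (i), every limit point of the MLE has the true kernel, and so equals the true parameter.\qed

\appendix
\section{Technical Lemmas}

The first lemma refines the sandwiching arguments of \cite{LS,LT}.

\begin{lem}\label{lem:coupling}
Let $X,X'$ be DPPs with trace class operators $0\leq K,K'\leq I$. The infimum of $\E[\#(X\triangle X')]$ over their couplings is at most $\|K-K'\|_1$.
\end{lem}

\begin{proof}
This infimum satisfies the triangle inequality. By (P3), it is at most $\tr(K'-K)$ when $K\leq K'$. In general, let $K_j=(1-\frac1m)(K+\frac jm(K'-K))$ for $0\leq j\leq m$. The operator $K_j+(K_{j+1}-K_j)_+$ is at most $I$ and dominates both $K_j$ and $K_{j+1}$. The step from $K_j$ to $K_{j+1}$ therefore costs at most $\|K_{j+1}-K_j\|_1$. The total cost from $K$ to $K'$ is at most $\|K-K'\|_1+(\tr K+\tr K')/m$, and we let $m\to\infty$.
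\end{proof}

The second lemma applies the heat flow construction of \cite{KM,MS}.

\begin{lem}\label{lem:transport}
Let $\chi\in\{0,1\}^W$ be the indicator of a DPP with Hermitian kernel on a finite set, and let $g$ be an independent standard Gaussian vector. For every $\tau>0$, the vector $\chi+\sqrt\tau g$ has the law of $\Psi(g)$ for some map $\Psi$ that is $\sqrt\tau e^{1/(2\tau)}$-Lipschitz in Euclidean norm.
\end{lem}

\begin{proof}
The covariance matrix of a DPP with kernel $K$ is $\diag(K_{xx})-K\circ\overline K$. It is at most $I$, since $K\circ\overline K\geq0$. Conditioning on $\chi+\sqrt tg=y$ tilts the law of $\chi$ by $\exp(\sum_x\chi_x(y_x-1/2)/t)$. If $\|K\|<1$, this multiplies $K(I-K)^{-1}$ on both sides by a positive diagonal matrix, and gives another DPP with Hermitian kernel. The conditional covariance is thus at most $I$, and this extends to $\|K\|=1$ by continuity. The Jacobian of the conditional mean $m_t(y)$ is this covariance divided by $t$.

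The density $\varrho_t$ of $\chi+\sqrt tg$ solves $\partial_t\varrho_t+\operatorname{div}(\varrho_tb_t)=0$, where $b_t(y)=(y-m_t(y))/(2t)$. This vector field is globally Lipschitz, so its flow carries $\varrho_\tau$ to $\varrho_t$. Since $\nabla b_t\geq(\frac1{2t}-\frac1{2t^2})I$, the flow multiplies distances by at least $\sqrt{t/\tau}\,e^{-1/(2\tau)}$. Let $S_t$ be its inverse. The maps $z\mapsto S_t(\sqrt tz)$ have the announced Lipschitz constant, and send the law of $g+\chi/\sqrt t$ to $\varrho_\tau$. In particular, their values at $0$ remain bounded as $t\to\infty$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a suitable map $\Psi$.
\end{proof}

We recall the Maurey--Pisier inequality \cite[Theorem 2.2]{Pisier}. If $\Xi$ is a Lipschitz map from a Euclidean space to a finite-dimensional normed space, $\Phi$ is convex, and $g,g'$ are independent standard Gaussian vectors, then
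\begin{equation}\label{eq:pisier}
\E\Phi\big(\Xi(g)-\E\Xi(g)\big)\leq\E\Phi\Big(\frac\pi2\,\mathrm D\Xi(g)g'\Big).
\end{equation}

\begin{lem}\label{lem:width}
Let $f(s,a)$ be a complex polynomial in $s\in\R^N$ and $a\in(\R^N)^m$, linear in each of the $m$ blocks of $a$. Let $\mathcal Q=[-1,1]^{mN}$, assume that $|\partial f/\partial s_y|\leq C_0$ on $[-1,1]^N\times\mathcal Q$ for all $y$, and put
$$h(s)=\frac1N\sup_{a\in\mathcal Q}\sum_{y=1}^N\sum_{j=1}^{mN}\Big|\frac{\partial^2f}{\partial s_y\partial a_j}(s,a)\Big|^2.$$
Let $\sigma=\Psi(g)$, where $g$ is standard Gaussian and $\Psi$ is $\Lambda$-Lipschitz with values in $[-1,1]^N$. Then, for all $0<\alpha<1/6$,
$$\E\sup_{a\in\mathcal Q}|f(\sigma,a)-\E f(\sigma,a)|\leq CN\Big(\sqrt{\alpha\log(1/\alpha)}+\alpha^{-m}\sqrt{\E h(\sigma)}\Big),$$
where $C$ only depends on $m$, $C_0$ and $\Lambda$.
\end{lem}

\begin{proof}
We may assume that $f$ is real. Apply \eqref{eq:pisier} to $\Xi(g)=f(\Psi(g),\cdot)$, with $\Phi$ the supremum norm on $\mathcal Q$. Given $g$, the vector $\mathrm D\Psi(g)g'$ is centered Gaussian with covariance at most $\Lambda^2I$. Adding an independent Gaussian vector and using Jensen's inequality, we bound the left-hand side by
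\begin{equation}\label{eq:width}
\frac{\pi\Lambda}2\,\E\sup_{a\in\mathcal Q}|\langle\nabla_sf(\sigma,a),g''\rangle|,
\end{equation}
where $g''$ is standard Gaussian in $\R^N$ and independent of $\sigma$.

Fix $s$ and write $v(a)=\nabla_sf(s,a)$. We cover $v(\mathcal Q)$ by random sparsification. Given $a\in\mathcal Q$, let $\tilde a$ have independent coordinates, equal to $\operatorname{sign}(a_j)/\alpha$ with probability $\alpha|a_j|$ and to $0$ otherwise. Then $\E\tilde a_j=a_j$ and $\operatorname{Var}\tilde a_j\leq1/\alpha$. As $v$ is affine in each coordinate, $\E v(\tilde a)=v(a)$. The derivatives $\partial_jv$ are homogeneous of degree $m-1$ and $\alpha\tilde a\in\mathcal Q$, so the Efron--Stein inequality gives
$$\E\|v(\tilde a)-v(a)\|^2\leq\frac1\alpha\sum_j\E\|\partial_jv(\tilde a)\|^2\leq\alpha^{-2m}Nh(s).$$
Let $\Sigma$ be the set of vectors of $\{0,\pm1/\alpha\}^{mN}$ with at most $3\alpha mN$ nonzero coordinates. Then $\log\#\Sigma\leq CN\alpha\log(1/\alpha)$. By Markov's inequality, with probability at least $1/3$ we have both $\tilde a\in\Sigma$ and
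$$\|v(\tilde a)-v(a)\|\leq\varrho:=\alpha^{-m}\sqrt{3Nh(s)}.$$
Hence $v(\mathcal Q)$ is covered by at most $\#\Sigma$ balls of radius $2\varrho$ centered in $v(\mathcal Q)$. This set is symmetric and lies in the ball of radius $C_0\sqrt N$. The usual bound on a maximum of Gaussian variables then gives
$$\E\sup_{a\in\mathcal Q}|\langle v(a),g''\rangle|\leq C_0\sqrt{2N\log\#\Sigma}+2\varrho\sqrt N.$$
Inserting this in \eqref{eq:width} and averaging over $\sigma$ proves the lemma.
\end{proof}

\end{document}
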